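# AN ENTROPY BOUND ON THE DEFICIENCY DISTANCE BETWEEN MULTINOMIAL AND MULTIVARIATE NORMAL EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

> A short proof is given of Carter's bound on the deficiency distance between a multinomial experiment and the normal experiment with the same means and covariances. After a uniform perturbation of the counts, the Kullback–Leibler divergence from the normal is an exact sum of one-dimensional terms. Each term is bounded by comparing $\log\Gamma$ with its cubic Taylor polynomial. The proof uses no local-limit theorem, tail bound or induction. It gives the bound $\frac12 m\sqrt{R/n}$ for every sample size $n$ and number of cells $m$, where $R$ bounds the ratios of the cell probabilities.

*AMS subject classifications.* Primary 62B15; secondary 62B10, 62E17.

*Key words and phrases.* Deficiency distance, multinomial distribution, entropy, Pinsker's inequality.

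## 1. Introduction.

Let $\mathcal P=\{\mathbb P_\theta:\theta\in\Theta\}$ and $\mathcal Q=\{\mathbb Q_\theta:\theta\in\Theta\}$ be two statistical experiments. The deficiency of Le Cam (1964) measures how well an observation from $\mathcal Q$ can be simulated from an observation from $\mathcal P$:

$$\delta(\mathcal P,\mathcal Q)=\inf_K\sup_\theta\|\mathbb P_\theta K-\mathbb Q_\theta\|.$$

Here $K$ ranges over Markov kernels that do not depend on $\theta$, and $\|P-Q\|=\sup_B|P(B)-Q(B)|$. The deficiency distance is $\Delta(\mathcal P,\mathcal Q)=\max\{\delta(\mathcal P,\mathcal Q),\delta(\mathcal Q,\mathcal P)\}$.

Brown and Low (1996) and Nussbaum (1996) proved that nonparametric regression and density estimation, respectively, are close to Gaussian white noise in this distance. Carter (2002) approached density estimation by grouping the $n$ observations into $m$ cells. His main theorem bounds the distance between the resulting multinomial experiment and its normal counterpart by $C_R\,m\log m/\sqrt n$. This paper proves that theorem in the following stronger form.

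**THEOREM 1.** *Let $n,m\ge1$ be integers and let $R\ge1$. Write $\Theta_R$ for the set of probability vectors $\theta\in\mathbb R^m$ with $\max_i\theta_i\le R\min_i\theta_i$. For $\theta\in\Theta_R$, let $\mathbb P_\theta$ be the multinomial distribution $\mathcal M(n,\theta)$, and let $\mathbb Q_\theta$ be the normal distribution with the same mean vector and covariance matrix. Then the experiments $\mathcal P=\{\mathbb P_\theta\}$ and $\mathcal Q=\{\mathbb Q_\theta\}$ satisfy*

$$\Delta(\mathcal P,\mathcal Q)\le\frac{\sqrt R}{2}\,\frac{m}{\sqrt n}.\tag{1.1}$$

*In particular, $\Delta(\mathcal P,\mathcal Q)\le C_R\,m\log m/\sqrt n$ with $C_R=\sqrt R$.*

Carter's proof halves the dimension repeatedly and applies a binomial local-limit theorem at each stage. The simplest earlier proof known to me is that of Ouimet (2021), who removed the induction and, with it, the factor $\log m$. He derives a local expansion of the multinomial probabilities through order $n^{-1}$ on a central region. He then integrates it using mixed moments up to order six, and controls the complement by Bernstein's inequality. That argument is written for $n\to\infty$, with remainders whose constants depend on $m$ and $\theta$.

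Both proofs approximate a likelihood ratio pointwise, which requires separate treatment of the tails. However, only an upper bound on the *expected* log-likelihood ratio is needed. This expectation involves only the one-dimensional marginals, and it can be bounded by an inequality that holds on the whole sample space. The first three moments of a binomial then suffice, and the result holds for all $n$ and $m$.

The ingredients have precedents. Adding uniform noise and undoing it by rounding is the device of Carter (2002), and the kernels in Sections 2 and 4 are those of Ouimet (2021). Proving normal approximation through a lower bound on entropy is the method of the entropic central limit theorem [Barron (1986)]. Gavalakis and Kontoyiannis (2024) develop it for lattice variables, with a direct calculation for the symmetric binomial. Ray and Schmidt-Hieber (2018) use the divergence between a perturbed Poisson variable and a normal to bound deficiencies.

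Taylor polynomials of odd degree are used as lower bounds for $x\log x$ by Adell, Lekuona and Yu (2010) to estimate Poisson and binomial entropies. Baniasadi, Favano, Barletta and Dytso (2026), following Xie and Barron (1997), use the cubic one for multinomial counts. Lemma 2 applies the same idea to $\log\Gamma$. For other estimates of multinomial entropy, see Cichoń and Gołębiewski (2012) and Kaji (2015). The contribution here is to combine these ideas into a short, nonasymptotic proof of Theorem 1. No result from these papers is assumed.

Section 2 computes the divergence, and Section 3 proves the one estimate that is needed. Section 4 reverses the kernel, and Section 5 adds up the terms. Section 6 gives an extension to other parameter sets.

### 1.1. *Working with divergences and factorials.*

Logarithms are natural. The divergence $D(P\|Q)=\int\log(dP/dQ)\,dP$ satisfies Pinsker's inequality [Tsybakov (2009), Lemma 2.5],

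$$\|P-Q\|\le\sqrt{D(P\|Q)/2}.\tag{1.2}$$

Denote the log-factorial and Stirling's approximation to it by

$$g(x)=\log\Gamma(x+1),\qquad s(x)=x\log x-x+\tfrac12\log(2\pi x).$$

Two classical formulas will be used [Abramowitz and Stegun (1964), 6.1.38 and 6.4.10]:

$$0\le g(x)-s(x)\le\frac1{12x}\qquad\text{for }x>0,\tag{1.3}$$

$$g''(x)=\sum_{k=1}^\infty\frac1{(x+k)^2}\qquad\text{for }x>-1.\tag{1.4}$$

## 2. The structure of the divergence.

Take $m\ge2$, fix a probability vector $\theta$ with positive coordinates, and put $\lambda_i=n\theta_i$. Both $\mathbb P_\theta$ and $\mathbb Q_\theta$ are carried by the hyperplane $H=\{y\in\mathbb R^m:\sum_iy_i=n\}$. Densities on $H$ are taken with respect to $dy_1\cdots dy_{m-1}$. The multinomial probabilities and the normal density are

$$f(x)=\frac{n!}{n^n}\prod_{i=1}^m\frac{\lambda_i^{x_i}}{x_i!},\qquad
\varphi(y)=\sqrt{2\pi n}\,\prod_{i=1}^m\frac{e^{-(y_i-\lambda_i)^2/(2\lambda_i)}}{\sqrt{2\pi\lambda_i}}.\tag{2.1}$$

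The formula for $\varphi$ is standard and is checked in the Appendix.

Let $X\sim\mathbb P_\theta$. Independently of $X$, draw independent variables $U_1,\dots,U_{m-1}$ uniformly from $(-\frac12,\frac12)$, and set $U_m=-\sum_{i<m}U_i$. Write $\widetilde{\mathbb P}_\theta$ for the distribution of $X+U$. Adding $U$ is a kernel that does not depend on $\theta$, so

$$\delta(\mathcal P,\mathcal Q)\le\sup_\theta\|\widetilde{\mathbb P}_\theta-\mathbb Q_\theta\|.\tag{2.2}$$

**LEMMA 1.**

$$D(\widetilde{\mathbb P}_\theta\|\mathbb Q_\theta)=g(n)-s(n)+\sum_{i=1}^m\Big[s(\lambda_i)+\frac{1-\theta_i}2-\mathbb E\,g(X_i)\Big]+\sum_{i=1}^m\frac{\mathbb E\,U_i^2}{2\lambda_i}.$$

PROOF. The kernel spreads the masses $f(x)$ uniformly over disjoint cells of volume one. The density of $\widetilde{\mathbb P}_\theta$ at the point $X+U$ is therefore $f(X)$, and

$$D(\widetilde{\mathbb P}_\theta\|\mathbb Q_\theta)=\mathbb E\log f(X)-\mathbb E\log\varphi(X+U).$$

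Since $\mathbb EX_i=\lambda_i$,

$$\mathbb E\log f(X)=g(n)-n\log n+\sum_{i=1}^m\big[\lambda_i\log\lambda_i-\mathbb E\,g(X_i)\big].$$

Since $U$ is centered and independent of $X$, we have $\mathbb E(X_i+U_i-\lambda_i)^2=\lambda_i(1-\theta_i)+\mathbb E\,U_i^2$. Hence

$$-\mathbb E\log\varphi(X+U)=-\tfrac12\log(2\pi n)+\sum_{i=1}^m\Big[\tfrac12\log(2\pi\lambda_i)+\frac{1-\theta_i}2+\frac{\mathbb E\,U_i^2}{2\lambda_i}\Big].$$

Add the last two displays and use $\sum_i\lambda_i=n$. $\square$

## 3. The expected log-factorial of a binomial.

Each $X_i$ is $\mathrm{Bin}(n,\theta_i)$, so the following lemma bounds each bracket in Lemma 1.

**LEMMA 2.** *If $B\sim\mathrm{Bin}(n,p)$ and $\lambda=np>0$, then*

$$\mathbb E\,g(B)\ge s(\lambda)+\frac{1-p}2-\frac5{12\lambda}.$$

PROOF. By (1.4), $g''$ is convex, so $g^{(4)}\ge0$. By Taylor's theorem, $g$ lies above its cubic Taylor polynomial at $\lambda$ on all of $[0,\infty)$. The first three central moments of $B$ are $0$, $\lambda(1-p)$ and $\lambda(1-p)(1-2p)$. Taking expectations gives

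$$\mathbb E\,g(B)\ge g(\lambda)+(1-p)\Big[\frac\lambda2\,g''(\lambda)+\frac\lambda6\,(1-2p)\,g'''(\lambda)\Big].\tag{3.1}$$

Now compare the series (1.4) and its derivative with integrals:

$$g''(\lambda)+\frac1{2\lambda^2}\ge\int_\lambda^\infty\frac{dt}{t^2}=\frac1\lambda,
\qquad
|g'''(\lambda)|=\sum_{k=1}^\infty\frac2{(\lambda+k)^3}\le\int_\lambda^\infty\frac{2\,dt}{t^3}=\frac1{\lambda^2}.$$

The first inequality holds because the trapezoidal rule overestimates the integral of a convex function. Since $|1-2p|\le1$, the bracket in (3.1) is at least

$$\frac12-\frac1{4\lambda}-\frac1{6\lambda}=\frac12-\frac5{12\lambda}.$$

The lemma follows because $0\le1-p\le1$ and, by (1.3), $g(\lambda)\ge s(\lambda)$. $\square$

## 4. A bound on the reverse deficiency.

For $y\in H$, define $r(y)$ by rounding $y_1,\dots,y_{m-1}$ to the nearest integers, with ties rounded up, and choosing the last coordinate to make the sum $n$. If this produces a negative coordinate, set $r(y)=(n,0,\dots,0)$ instead.

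Then $r(X+U)=X$, so $\mathbb P_\theta(A)=\widetilde{\mathbb P}_\theta(r^{-1}A)$ for every set $A$ of count vectors. Using $r$ as the kernel gives

$$\delta(\mathcal Q,\mathcal P)\le\sup_\theta\sup_A\big|\mathbb Q_\theta(r^{-1}A)-\widetilde{\mathbb P}_\theta(r^{-1}A)\big|\le\sup_\theta\|\widetilde{\mathbb P}_\theta-\mathbb Q_\theta\|.\tag{4.1}$$

## 5. Proof of Theorem 1.

If $m=1$, both experiments consist of the point mass at $n$, so $\Delta(\mathcal P,\mathcal Q)=0$ and both assertions hold.

Let $m\ge2$ and $\theta\in\Theta_R$, and put $\lambda_*=\min_i\lambda_i$. Since $\max_i\theta_i\ge1/m$, we have $n/(Rm)\le\lambda_*\le n$. Also $\mathbb E\,U_i^2=1/12$ for $i<m$, and $\mathbb E\,U_m^2=(m-1)/12$. Substituting (1.3) and Lemma 2 into Lemma 1 gives

$$D(\widetilde{\mathbb P}_\theta\|\mathbb Q_\theta)\le\frac1{12n}+\frac{5m}{12\lambda_*}+\frac{m-1}{12\lambda_*}\le\frac m{2\lambda_*}\le\frac{Rm^2}{2n}.$$

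By (2.2), (4.1) and Pinsker's inequality (1.2),

$$\Delta(\mathcal P,\mathcal Q)\le\sup_{\theta\in\Theta_R}\|\widetilde{\mathbb P}_\theta-\mathbb Q_\theta\|\le\frac{\sqrt R}2\,\frac m{\sqrt n}.$$

This is (1.1). The last assertion follows from $\log m\ge\log2>1/2$. $\square$

## 6. Some other parameter sets.

The ratio condition was used only in Section 5. If the noise is shared more evenly among the coordinates, the same calculation gives a bound that accounts for each cell separately.

**THEOREM 2.** *Let $\Theta$ be any set of probability vectors in $\mathbb R^m$ with positive coordinates. The multinomial and normal experiments indexed by $\Theta$ satisfy*

$$\Delta(\mathcal P,\mathcal Q)\le\frac12\sup_{\theta\in\Theta}\Big[\sum_{i=1}^m\frac1{n\theta_i}\Big]^{1/2}.$$

PROOF. Assume $m\ge2$. Independently of $X$, draw independent variables $V_1,\dots,V_{m-1}$ uniformly from $(-\frac12,\frac12)$. Put $V_0=V_m=0$ and take $U_i=V_i-V_{i-1}$. This adds $V_j$ to the $j$th partial sum of $X$.

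Passing from $(y_1,\dots,y_{m-1})$ to its partial sums preserves volume and maps $\mathbb Z^{m-1}$ onto itself. The masses $f(x)$ are thus again spread uniformly over disjoint cells of volume one, and Lemma 1 holds with the same proof. Inequality (2.2) is unchanged, and (4.1) holds when $r$ rounds the partial sums.

Now $\mathbb E\,U_i^2$ equals $1/12$ for $i\in\{1,m\}$ and $1/6$ otherwise. Since $\lambda_1,\lambda_m\le n$,

$$D(\widetilde{\mathbb P}_\theta\|\mathbb Q_\theta)\le\frac1{12n}+\sum_{i=1}^m\frac{5+1}{12\lambda_i}-\frac1{24\lambda_1}-\frac1{24\lambda_m}\le\frac12\sum_{i=1}^m\frac1{\lambda_i}.$$

Apply (1.2). $\square$

## APPENDIX

**The normal density on the hyperplane.** Let $\ell=(\lambda_1,\dots,\lambda_{m-1})^{\mathsf T}$ and $\Lambda=\operatorname{diag}(\ell)$, and let $\mathbf 1$ be the vector of $m-1$ ones. Under $\mathbb Q_\theta$, the first $m-1$ coordinates have mean $\ell$ and covariance $\Sigma=\Lambda-\ell\ell^{\mathsf T}/n$. Since $\mathbf 1^{\mathsf T}\ell=n-\lambda_m$, direct multiplication and the identity $\det(I-uv^{\mathsf T})=1-v^{\mathsf T}u$ give

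$$\Sigma^{-1}=\Lambda^{-1}+\frac{\mathbf 1\mathbf 1^{\mathsf T}}{\lambda_m},\qquad\det\Sigma=\frac{\lambda_1\cdots\lambda_m}n.$$

On $H$ we have $\sum_{i<m}(y_i-\lambda_i)=-(y_m-\lambda_m)$. The quadratic form in the normal density is therefore $\sum_{i=1}^m(y_i-\lambda_i)^2/\lambda_i$, which gives the formula for $\varphi$ in (2.1).
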